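\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\newcommand{\p}{\partial}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{result}{Result}

\begin{document}
\title{Escape from a charged ball: the critical window for the optimality of surface diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ion moving in the steady Poisson-Nernst-Planck (PNP) field of a highly charged ball finds an absorbing window by diffusing along the boundary. We ask whether another charge, or any other fixed radial force field, gives a shorter mean escape time than surface diffusion. The diffusion coefficient is constant and the ion starts from its steady density. For a circular window of angular radius $\delta\le\pi/2$, we prove that surface diffusion is optimal among all radial fields if and only if $\delta\le\delta_*$, where $\delta_*\approx0.0498$ solves an explicit equation. For $\delta_*<\delta\le\pi/2$ the PNP field itself does better, and the best charge is finite. For a smoothly bounded window of any shape, no radial field beats surface diffusion when the latter takes at least $14R^2/D$, where $R$ is the radius and $D$ the diffusion coefficient. Finally, we expand the escape time through a small circular window with a remainder that is bounded uniformly in the charge.
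\end{abstract}

\section{Introduction}
The PNP equations and narrow escape theory \cite{NE3,SS} have been combined to estimate the current that leaves the head of a dendritic spine. Schuss, Cartailler and Holcman \cite{SCH,CSH} studied a ball of radius $R$ that contains one ionic species. They argued formally that a large charge confines the ions to the boundary. The mean first passage time (MFPT) to a window of angular radius $\delta\ll1$ is then that of Brownian motion on a sphere,
\begin{equation}\label{law}
\bar\tau=\frac{2R^2}{D}\left(\log\frac1\delta+O(1)\right),
\end{equation}
instead of the time of order $R^2/(D\delta)$ in a neutral ball. This is an instance of the reduction of dimensionality of Adam and Delbr\"uck \cite{AD}.

We determine here how far this acceleration can go. Confinement to the boundary is not obviously the best choice: an ion in the interior cannot be absorbed, but its angular motion is faster. In adsorption-desorption models, bulk excursions are useful when the ratio of bulk to surface diffusivity exceeds a critical value \cite{B1,B2}. For a triangular potential well, Grebenkov and Oshanin \cite{GO} found an optimal range by a self-consistent approximation and by simulations. These works optimize within a given family of models. For a fixed potential and a shrinking window, the MFPT was expanded in \cite{SS} and, rigorously, by Nursultanov, Trad and Tzou \cite{NTT}. Such expansions do not decide which potential is best for a given window.

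We prove a lower bound that holds for all radial potentials at once. If the window is a cap of angular radius $\delta\le\delta_*\approx0.0498$, each of them gives a longer MFPT than surface diffusion. The angle is sharp, and the counterexample for $\delta_*<\delta\le\pi/2$ is the PNP potential of \cite{SCH} at a large but finite charge. The two thresholds coincide because the inverse-square tail of the PNP boundary layer also supplies the test functions for the lower bound. We extend the bound to smoothly bounded windows of any shape whose surface MFPT is at least $14R^2/D$. We also show that \eqref{law} holds exactly when the dimensionless charge is at least of order $1/\delta$. As in \cite{SCH}, the ion moves in the steady field, which the window does not perturb.

Section \ref{s:model} describes the model and states the bounds. We prove the lower bounds in section \ref{s:lower} and study the PNP field in section \ref{s:PNP}. Three computations are left to the appendix.

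\section{An ion in the steady field of a charged ball}\label{s:model}
Consider $N$ ions of valence $z$ in a ball of radius $R$, at temperature $\Theta$. We measure length in units of $R$, time in units of $R^2/D$ and energy in units of $k_B\Theta$. The steady PNP potential in the unit ball $\Omega\subset\mathbb R^3$ is the radial solution of \cite{SCH}
\begin{equation}\label{PB}
-\Delta u_\lambda=\frac{\lambda e^{-u_\lambda}}{\int_\Omega e^{-u_\lambda}\,d\x},\qquad
u_\lambda(0)=0,\quad u_\lambda'(1)=-\frac{\lambda}{4\pi},\qquad
\lambda=\frac{(ze)^2N}{\varepsilon\varepsilon_0k_B\Theta R}.
\end{equation}
More generally, a \emph{radial potential} is any function $u\in C^1[0,1]$ of $r=|\x|$. We set
\[
\rho(r)=\frac{e^{-u(r)}}{\int_0^1e^{-u(t)}t^2\,dt},\qquad M(r)=\int_0^r\rho(t)\,t^2\,dt .
\]
A \emph{window} $W$ is the closure of an open subset of $\p\Omega$ with smooth nonempty boundary. It need not be connected. The MFPT to $W$ is the weak solution of
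\begin{equation}\label{PAV}
\Delta\tau-\nabla u\cdot\nabla\tau=-1\ \text{ in }\Omega,\qquad
\frac{\p\tau}{\p n}=0\ \text{ on }\p\Omega\setminus W,\qquad \tau=0\ \text{ on }W.
\end{equation}
(The reflecting condition displayed in \cite[eq.~(37)]{SCH} is that of the forward equation. The MFPT satisfies its adjoint, the Neumann condition.) We write $\av{\cdot}$ for the average over angles. The MFPT from the steady density is
\[
\bar\tau=\int_0^1\av{\tau}\,\rho\,r^2\,dr,
\]
and we denote it by $\bar\tau_\lambda$ when $u=u_\lambda$.

\subsection{Surface diffusion and the critical angle}\label{ss:surface}
The MFPT $T$ of Brownian motion on the sphere solves $\Delta_ST=-1$ outside $W$ and vanishes on $W$. Here $\Delta_S$ is the Laplace-Beltrami operator. Let $\bar T=\av T$. For the cap $W=\{\theta\le\delta\}$ we have $T=2\log(\sin\frac\theta2/\sin\frac\delta2)$ for $\theta\ge\delta$ \cite{NE3}. With $s=\sin\frac\delta2$ and $c=\cos\frac\delta2$, this gives
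\begin{equation}\label{TB}
\bar T=-2\log s-c^2,\qquad B:=-\frac{d\bar T}{d\delta}=\frac{c^3}{s}.
\end{equation}
The derivative of $B-2\pi\bar T$ is $B\,(2\pi-\frac{3s}{2c}-\frac c{2s})$, which is first negative and then positive on $(0,\pi/2]$. The function itself tends to $+\infty$ as $\delta\to0$ and is negative at $\pi/2$. Hence
\begin{equation}\label{critical}
\frac{\cos^3(\delta/2)}{\sin(\delta/2)}=2\pi\left(2\log\frac1{\sin(\delta/2)}-\cos^2\frac\delta2\right)
\end{equation}
has exactly one root $\delta_*$ in $(0,\pi/2]$, and in this interval $B\ge2\pi\bar T$ if and only if $\delta\le\delta_*$. The sign changes between $s=0.02489$ and $s=0.02490$, so $\delta_*\approx0.0498$ and $\bar T(\delta_*)\approx6.39$.

\begin{result}\label{r:cap}
Let $W$ be a cap of angular radius $0<\delta\le\pi/2$.
\begin{enumerate}
\item[(a)] If $\delta\le\delta_*$, then $\bar\tau>\bar T$ for every radial potential, and the infimum of $\bar\tau$ over these potentials is $\bar T$.
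\item[(b)] If $\delta>\delta_*$, then $\bar\tau_\lambda<\bar T$ for all sufficiently large $\lambda$, and $\lambda\mapsto\bar\tau_\lambda$ attains its minimum on $[0,\infty)$.
\end{enumerate}
\end{result}

\begin{result}\label{r:shape}
For every window and every radial potential, $\bar\tau>\bar T-1$. If $\bar T\ge14$, then $\bar\tau>\bar T$.
\end{result}
By Result \ref{r:cap}(b), the number $14$ cannot be replaced by one smaller than $\bar T(\delta_*)$.

\subsection{Two variational formulas for the MFPT}
For a function or a measure $f$ on the sphere, let $f_n$ be its component on the spherical harmonics of degree $n$. Densities and the norm $\|\cdot\|$ of $L^2$ refer to the normalized area. We set $L_n=n(n+1)$. For a probability measure $\eta$, the addition theorem gives
\begin{equation}\label{addition}
\|\eta_n\|^2=(2n+1)\iint P_n(\x\cdot\y)\,d\eta\,d\eta\le2n+1,
\end{equation}
and the Legendre expansions of the Newtonian and logarithmic kernels give
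\begin{equation}\label{kernels}
\sum_{n\ge0}\frac{\|\eta_n\|^2}{2n+1}=\iint\frac{d\eta\,d\eta}{|\x-\y|},\qquad
\sum_{n\ge1}\frac{\|\eta_n\|^2}{L_n}=\iint\log\frac4{|\x-\y|^2}\,d\eta\,d\eta-1 .
\end{equation}

The solution of \eqref{PAV} maximizes $\mathcal J(F)=\int_0^1\av{2F-|\nabla F|^2}\rho r^2dr$ among the functions $F\in H^1(\Omega)$ that vanish on $W$, and the maximum is $\bar\tau$. We fix the trace $f$ of $F$ and optimize the radial factor of each harmonic. We obtain
\begin{equation}\label{primal}
\bar\tau=\tau_0+\max_{f\in H^{1/2},\ f|_W=0}\Big\{2\av f-\sum_{n\ge1}\Lambda(L_n)\|f_n\|^2\Big\},
\end{equation}
where
\begin{equation}\label{Lambda}
\tau_0=\int_0^1\frac{M^2}{\rho r^2}\,dr>0,\qquad
\Lambda(L)=\inf_{h(1)=1}\int_0^1\big(r^2h'^2+Lh^2\big)\rho\,dr .
\end{equation}
The term $\tau_0$ is the mean time to reach the sphere. The dual formula is
\begin{equation}\label{dual}
\bar\tau=\tau_0+\min_\eta\sum_{n\ge1}\frac{\|\eta_n\|^2}{\Lambda(L_n)},
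\end{equation}
where $\eta$ runs over the probability measures on $W$.

To prove \eqref{dual}, note that $\Lambda(L_n)$ is comparable to $n$, because $\rho$ is bounded above and away from zero. If the sum is finite, then $\eta\in H^{-1/2}$ and $0=\av{f\eta}=\av f+\sum_{n\ge1}\av{f_n\eta_n}$ for every admissible $f$. Completing the square in \eqref{primal} gives the inequality $\le$. Next, let $f$ be the trace of $\tau$ and $\eta=1-\sum_{n\ge1}\Lambda(L_n)f_n$. Since $\mathcal J(F_+)\ge\mathcal J(F)$, the function $\tau$ also maximizes $\mathcal J$ under the weaker constraint $F\le0$ on $W$. The first variation gives $\av{\varphi\eta}\le0$ for all smooth $\varphi$ with $\varphi\le0$ on $W$. Thus $\eta$ is a probability measure on $W$, and it gives equality.

For surface diffusion, $\omega=1+\Delta_ST$ is a probability measure on $W$, the law of the exit point. Indeed, its density is $1$ on $W$ and $0$ outside, and its part on $\p W$ is nonnegative because $T\ge0$. We define
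\begin{equation}\label{en}
e_n=L_n\|T_n\|^2=\frac{\|\omega_n\|^2}{L_n}\le\frac{2n+1}{L_n},\qquad
\sum_{n\ge1}e_n=\av{|\nabla T|^2}=\bar T .
\end{equation}

\section{A lower bound for the MFPT in any radial field}\label{s:lower}
The choice $f=T$ in \eqref{primal} gives
\begin{equation}\label{first}
\bar\tau\ge\tau_0+2\bar T-\sum_{n\ge1}e_n\frac{\Lambda(L_n)}{L_n}.
\end{equation}
The choice $h=r$ in \eqref{Lambda} gives
\begin{equation}\label{crude}
\Lambda(L)\le L+1 .
\end{equation}
Since $\sum e_n/L_n\le\sum\big(n^{-2}-(n+1)^{-2}\big)=1$, we find that $\bar\tau>\bar T-1$, the first part of Result \ref{r:shape}. We now remove the loss of one unit.

\subsection{Elimination of the potential}
Let $A$ be the nonnegative self-adjoint operator on $L^2(\rho\,dr)$ defined by the closed form $\int_0^1r^2g'^2\rho\,dr$ with $g(1)=0$. Let $\nu$ be its spectral measure at the constant function $1$. Setting $h=1-g$ in \eqref{Lambda} and minimizing in the spectral representation of $A$, we get
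\begin{equation}\label{krein}
\frac{\Lambda(L)}L=\int_{[0,\infty)}\frac m{L+m}\,d\nu(m).
\end{equation}
This representation is familiar from Krein's theory of strings (see \cite{KM}).

The normalization of $\rho$ imposes a constraint on $\nu$. To find it, we set $y=\log(1/r)$ and use in \eqref{Lambda}, for $L=k^2$, the function
\[
h=(1+ky)e^{-ky}.
\]
It solves $(y^{-2}h_y)_y=k^2y^{-2}h$, which is the mode equation for the density $y^{-2}$ of a planar PNP layer of infinite charge. We find
\[
\frac{\Lambda(k^2)}{k^2}\le\int_0^1(1+2ky+2k^2y^2)e^{-2ky}\rho\,dr .
\]
We average over $k$ by means of the identity
\begin{equation}\label{identity}
\int_1^\infty(1+2ky+2k^2y^2)e^{-2ky}\,\frac{2(k-1)}{k^3}\,dk=e^{-2y}=r^2 .
\end{equation}
To check it, note that both sides vanish as $y\to\infty$, and that the derivative of the left side is $-8y^2\int_1^\infty(k-1)e^{-2ky}dk=-2e^{-2y}$. Because $\int_0^1\rho r^2dr=1$, equations \eqref{krein} and \eqref{identity} give
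\begin{equation}\label{sumrule}
\int\psi\,d\nu\le1,\qquad\text{where}\quad
\psi(m)=\int_1^\infty\frac m{k^2+m}\,\frac{2(k-1)}{k^3}\,dk .
\end{equation}

By \eqref{krein}, the sum in \eqref{first} equals $\int E\,d\nu$, where
\[
E(m)=\sum_{n\ge1}\frac{m\,e_n}{L_n+m}.
\]
We conclude that \emph{$\bar\tau\ge\tau_0+\bar T$ for every radial potential, provided that}
\begin{equation}\label{criterion}
E(m)\le\bar T\,\psi(m)\qquad\text{for all }m>0 .
\end{equation}
This criterion involves the window alone.

\subsection{Verification of the criterion}
From now on $m=q^2$ with $q>0$. The integral in \eqref{sumrule} is elementary:
\begin{equation}\label{chi}
\psi(m)=1-\chi(q),\qquad\chi(q)=\frac2q\arctan q-\frac{\log(1+q^2)}{q^2}.
\end{equation}
Since $(q\chi)'=q^{-2}\log(1+q^2)\ge2q^{-2}\log q$ and $q\chi\to\pi$ at infinity,
\begin{equation}\label{chibound}
\chi(q)\le\frac\pi q-\frac{2+2\log q}{q^2}.
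\end{equation}
The criterion can also be written as
\begin{equation}\label{Y}
Y(m):=\bar T-E(m)=\sum_{n\ge1}\frac{\|\omega_n\|^2}{L_n+m}\ \ge\ \bar T\chi(q).
\end{equation}
We shall use twice that
\begin{equation}\label{Gamma}
\Gamma(q):=\big(2\log(5q)-1\big)\left(\frac\pi q-\frac6{q^2}\right)<1.91\qquad\text{for }q\ge8 .
\end{equation}
Indeed, $\Gamma(8)=1.9066\ldots$, and $q\Gamma'/\Gamma=\frac2{2\log(5q)-1}+\frac6{\pi q-6}-1<0$ for $q\ge8$.

\subsubsection*{Small values of $q$}
We show that for any window, \eqref{criterion} holds for $0<q\le q_0$ whenever
\begin{equation}\label{q0}
q_0\ge8\qquad\text{and}\qquad\bar T\ge2\log(5q_0)-1.001 .
\end{equation}
Note that \eqref{q0} implies $\bar T>6.37$.

By \eqref{en}, $E(m)\le\sum(2n+1)\big(L_n^{-1}-(L_n+m)^{-1}\big)$. The function $L^{-1}-(L+m)^{-1}$ is convex in $L$. Moreover, $L_n$ is the midpoint of the interval $[n^2-\frac12,(n+1)^2-\frac12]$, whose length is $2n+1$. We bound each term with $n\ge2$ by the integral over its interval and obtain
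\begin{equation}\label{H}
E(m)\le H(m):=\frac{3m}{2(m+2)}+\log\left(1+\frac{2m}7\right).
\end{equation}
We show in appendix \ref{a:poly} that $H\le6.3\,\psi$ for $m\le64$, which settles the range $q\le8$. For $8\le q\le q_0$,
\[
H(m)\le\frac32+\log\frac{2m}7+\frac7{2m}<2\log q+0.302,
\]
whereas \eqref{chibound}, \eqref{Gamma} and \eqref{q0} give
\[
\bar T\psi(m)\ge2\log(5q)-1.001-\Gamma(q)>2\log q+0.307 .
\]

\subsubsection*{Large values of $q$ for a circular window}
Let $\delta\le\delta_*$, so that $s<0.025$, and take $q_0=2/(5\sin\delta)>8$. By \eqref{TB}, $\bar T=2\log(5q_0)+\log c^2-c^2$. Therefore
\begin{equation}\label{Tq0}
2\log(5q_0)-1.001\le\bar T\le2\log(5q_0)-1,
\end{equation}
and \eqref{q0} holds. It remains to prove \eqref{Y} for $q\ge q_0$.

Let $\varphi=e^{-q|\theta-\delta|}$. The measure $\omega$ gives mass $s^2$ to the open cap, hence mass $c^2$ to its rim. By the Cauchy-Schwarz inequality,
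\[
Y(m)+\frac1m=\sum_{n\ge0}\frac{\|\omega_n\|^2}{L_n+m}
\ge\frac{\left(\int\varphi\,d\omega\right)^2}{\av{|\nabla\varphi|^2+m\varphi^2}}
\ge\frac{c^4}{q^2\int_0^\pi e^{-2q|\theta-\delta|}\sin\theta\,d\theta}.
\]
The tangent line $\sin\delta+(\theta-\delta)\cos\delta$ lies above $\sin\theta$ on $[0,\pi]$, above $0$ for $\theta\ge0$, and above $\theta$ for $\theta\le0$. Integrating it over the whole line, we see that the last denominator is at most $q\sin\delta+\frac14e^{-2q\delta}$.

Set $x=q\sin\delta=0.4\,q/q_0$. For $x\ge0.4$, the function $x^{-1}+4e^{2x}$ is increasing and exceeds $11.4$. Since $c^4/x=B/(2q)$, we get
\[
Y(m)+\frac1m\ge\frac{c^4}x\left(1-\frac1{1+4xe^{2x}}\right)\ge\frac B{2q}\left(1-0.22\,\frac{q_0}q\right).
\]
On the other hand, \eqref{chibound} and $2+2\log8-1/6.37>6$ give
\[
\bar T\chi(q)+\frac1m\le\frac{\bar T}q\left(\pi-\frac6q\right).
\]
It is therefore enough to show that
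\begin{equation}\label{affine}
\frac B2\left(1-0.22\,\frac{q_0}q\right)\ge\bar T\left(\pi-\frac6q\right)\qquad\text{for }q\ge q_0 .
\end{equation}
Both sides are affine in $1/q$, so we check the two endpoints. At $q=q_0$, the left side is $1.95\,c^4q_0>1.94\,q_0$. The right side is at most $\Gamma(q_0)q_0<1.91\,q_0$, by \eqref{Tq0} and \eqref{Gamma}. At $q=\infty$, \eqref{affine} reads $B\ge2\pi\bar T$, which is the assumption $\delta\le\delta_*$. This proves the inequality in Result \ref{r:cap}(a).

\subsubsection*{Large values of $q$ for a window of any shape}
Let $\bar T\ge14$ and $q_0=\frac15e^{(\bar T+1)/2}>300$, so that \eqref{q0} holds. Suppose that \eqref{Y} fails for some $q\ge q_0$, and write $Y=Y(m)$. By \eqref{chibound},
\begin{equation}\label{fail}
qY<\pi\bar T,\qquad Y<5\pi\bar Te^{-(\bar T+1)/2}<\frac18 .
\end{equation}
We smooth $T$ and $\omega$ by the heat flow for a time $1/m$:
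\[
G=e^{\Delta_S/m}T>0,\qquad\mu=e^{\Delta_S/m}\omega=1+\Delta_SG>0 .
\]
The inequalities $1-e^{-2x}\le2x/(1+x)$ and $e^{-2x}\le1/(1+x)$, with $x=L_n/m$, give
\begin{equation}\label{smooth}
\av{G\mu}=\bar T-\av{|\nabla G|^2}\le2Y,\qquad\av{\mu^2}\le1+mY .
\end{equation}

The Li-Yau inequality \cite{LY} states that a positive solution of $\p_tG=\Delta G$, $t>0$, on a closed $d$-dimensional manifold of nonnegative Ricci curvature satisfies $|\nabla G|^2/G^2-\p_tG/G\le d/(2t)$. Here it gives $|\nabla G|^2\le mG^2+G\mu$, hence $|\nabla G|\le qG+\mu/(2q)$. It follows from \eqref{fail} and \eqref{smooth} that
\[
\av{\mu\sqrt{1+|\nabla G|^2}}\le1+\frac1{2q}+\frac52\,qY<1.01+\frac{5\pi}2\,\bar T .
\]
In the other direction, we prove in appendix \ref{a:triangle} that every smooth $G$ with $\mu=1+\Delta_SG\ge0$ satisfies
\begin{equation}\label{force}
\av{\mu\sqrt{1+|\nabla G|^2}}\ge\frac16\exp\left\{\frac12\av{|\nabla G|^2}\right\}.
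\end{equation}
Using \eqref{fail} and \eqref{smooth} again, we arrive at
\[
\frac16\,e^{\bar T/2-1/8}<1.01+\frac{5\pi}2\,\bar T .
\]
At $\bar T=14$ the left side exceeds $161$ and the right side is below $111$. The ratio of the left side to the right side increases for $\bar T\ge14$. This contradiction completes the proof of Result \ref{r:shape}.

\section{The MFPT in the Poisson-Nernst-Planck field}\label{s:PNP}
We now take $u=u_\lambda$. The width of the boundary layer is $\ell=1/\rho(1)$. We set
\[
Z_n=\frac{L_n}{\Lambda(L_n)},\qquad K_n=\log\left(1+\frac1{n\ell}\right).
\]
Surface diffusion corresponds to $Z_n=1$, and $Z_n\ge2/3$ by \eqref{crude}. A phase-space analysis (appendix \ref{a:phase}) gives
\begin{equation}\label{ell}
3+\frac\lambda{8\pi}\le\frac1\ell\le4+\frac\lambda{8\pi},\qquad\tau_0\le\ell,\qquad
0<1+n\ell-Z_n<7\sqrt\ell,
\end{equation}
and the two expansions
\begin{align}
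Z_n&=1+n\ell-2\ell K_n+O(\ell),\label{Z1}\\
Z_n&=\ell\left(n+1+\frac\lambda{8\pi}+O(K_n)\right).\label{Z2}
\end{align}
These hold for all $n\ge1$ and $\lambda\ge0$, with absolute constants.

\subsection{A fixed window in a highly charged ball}
\begin{result}\label{r:large}
For a cap of fixed angular radius $0<\delta<\pi$, with $\bar T$ and $B$ given by \eqref{TB},
\[
\bar\tau_\lambda=\bar T+8\,(B-2\pi\bar T)\,\frac{\log\lambda}\lambda+O\left(\frac1\lambda\right)\qquad\text{as }\lambda\to\infty .
\]
\end{result}
For a cap,
\[
e_n=\frac{2n+1}{L_n}\left(c^2P_n(\cos\delta)+\frac{P_{n-1}(\cos\delta)-P_{n+1}(\cos\delta)}{2(2n+1)}\right)^2 .
\]
Laplace's formula \cite[Theorem 8.21.2]{Sz} states that
\[
P_n(\cos\delta)=\sqrt{\frac2{\pi n\sin\delta}}\,\cos\left(\Big(n+\frac12\Big)\delta-\frac\pi4\right)+O(n^{-3/2}).
\]
This estimate and those that follow are locally uniform in $\delta\in(0,\pi)$. We obtain
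\[
e_n=\frac B{\pi n^2}\big(1+\sin((2n+1)\delta)\big)+O(n^{-3}).
\]
Consequently $\sum_{n\le1/\ell}ne_n=\frac B\pi\log\frac1\ell+O(1)$ and $\sum_{n>1/\ell}e_n=O(\ell)$. For $n\le1/\ell$ we have $K_n=\log\frac1\ell+O(\log 2n)$, so \eqref{Z1} gives
\begin{equation}\label{main}
\sum_{n\le1/\ell}e_nZ_n=\bar T+\left(\frac B\pi-2\bar T\right)\ell\log\frac1\ell+O(\ell).
\end{equation}
We show that $\bar\tau_\lambda$ differs from this sum by $O(\ell)$.

For the lower bound, \eqref{first} gives $\bar\tau_\lambda\ge\sum e_n(2-Z_n^{-1})$. All terms are nonnegative, so we may drop those with $n>1/\ell$. By \eqref{ell},
\[
2-\frac1{Z_n}=Z_n-\frac{(Z_n-1)^2}{Z_n}=Z_n+O(n^2\ell^2+\ell),
\]
and $\sum_{n\le1/\ell}e_n(n^2\ell^2+\ell)=O(\ell)$.

For the upper bound, take the measure $\omega$ of the smaller cap of radius $\delta-\ell$, and denote its coefficients \eqref{en} by $\tilde e_n$. Let $\eta$ be its convolution with the uniform probability on a cap of radius $\ell$. Then $\eta$ is carried by $W$. The multipliers $\kappa_n$ of the convolution satisfy $|\kappa_n|\le1$ and, by Parseval's identity, $\sum(2n+1)\kappa_n^2=\sin^{-2}(\ell/2)$. Formula \eqref{dual} gives
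\[
\bar\tau_\lambda\le\ell+\sum_{n\le1/\ell}\tilde e_nZ_n+\sum_{n>1/\ell}\tilde e_nZ_n\kappa_n^2 .
\]
In the last sum $\tilde e_nZ_n=O(\ell/n)=O(\ell^3n)$, so this sum is $O(\ell)$. The first sum is given by \eqref{main} at the angle $\delta-\ell$, and this shift changes $\bar T$ and $B$ by $O(\ell)$. Since $\ell=8\pi/\lambda+O(\lambda^{-2})$, Result \ref{r:large} follows.

We can now finish the proof of Result \ref{r:cap}. The convergence $\bar\tau_\lambda\to\bar T$ identifies the infimum in (a). For $\delta_*<\delta\le\pi/2$ we have $B<2\pi\bar T$, so the limit is approached from below. The density $\rho$ depends continuously on $\lambda\ge0$ in the uniform norm (appendix \ref{a:phase}). The maximum $\bar\tau_\lambda$ of $\mathcal J$ is therefore continuous in $\lambda$, and it attains its minimum. This proves (b).

\subsection{Scaling law for the charge needed to reach surface diffusion}
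\begin{result}\label{r:uniform}
For a cap of angular radius $0<\delta\le1$ and every $\lambda\ge0$,
\begin{equation}\label{uniform}
\bar\tau_\lambda=\ell\left[\frac\pi\delta+\left(1+\frac\lambda{4\pi}\right)\log\frac1\delta\right]+O(1),
\end{equation}
where the remainder is bounded by an absolute constant.
\end{result}
At fixed $\lambda$, these two terms belong to the known small-window expansion \cite{SS,NTT} (see also \cite{GO}). The new point is that the remainder stays bounded when the layer becomes thinner than the window.

We divide \eqref{Z2} by $L_n$ and use $(n+\frac12)/L_n=2/(2n+1)+O(n^{-3})$ together with $1/n=O(K_n)$. This gives
\[
\frac1{\Lambda(L_n)}=\frac{2\ell}{2n+1}+\left(1+\frac\lambda{4\pi}\right)\frac\ell{2L_n}+O\left(\frac{\ell K_n}{n^2}\right).
\]
Because $K_n\le(n\ell)^{-1/2}$, the bound \eqref{addition} shows that the remainder contributes $O(\sqrt\ell)$ to the sum in \eqref{dual}, for any probability measure $\eta$. By \eqref{kernels} and \eqref{ell},
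\[
\bar\tau_\lambda=\ell\,\min_\eta\iint\left[\frac2{|\x-\y|}+\left(1+\frac\lambda{4\pi}\right)\log\frac1{|\x-\y|}\right]d\eta\,d\eta+O(1).
\]

The orthogonal projection of the cap onto the disk of radius $a=\sin\delta$ multiplies distances by a factor between $\cos\delta$ and $1$. On this disk, the least Newtonian energy of a probability measure is $\pi/(2a)$, and it is attained by the classical density proportional to $(a^2-r^2)^{-1/2}$. Hence every $\eta$ satisfies
\[
\iint\frac{2\,d\eta\,d\eta}{|\x-\y|}\ge\pi\cot\delta,\qquad
\iint\log\frac1{|\x-\y|}\,d\eta\,d\eta\ge\log\frac1{2\delta}.
\]
For the lift of the classical density to the cap, the first integral is at most $\pi/a$. By scaling, the second is at most $\log(1/a)+O(1)$. This proves \eqref{uniform}.

By \eqref{ell}, $(1+\frac\lambda{4\pi})\ell$ lies between $2-7\ell$ and $2-5\ell$. Since $7\delta\log\frac1\delta\le7/e<\pi-\frac12$, we deduce that
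\begin{equation}\label{twosided}
\frac\ell{2\delta}-C\le\bar\tau_\lambda-2\log\frac1\delta\le\frac{\pi\ell}\delta+C
\end{equation}
with an absolute constant $C$. We conclude that \eqref{law} holds along a family of charges and windows with $\delta\to0$ if and only if $\liminf\lambda\delta>0$.

\section{Discussion and application to the spine current}
In the independent-ion model of \cite{SCH}, a total charge $Q$ produces the current $J=Q/\bar\tau$. In dimensional units, Result \ref{r:cap} gives
\[
J<\frac{QD}{R^2\left(-2\log\sin\frac\delta2-\cos^2\frac\delta2\right)}\qquad\text{for }\delta\le\delta_*,
\]
whatever the radial field. For a head of radius $1\,\mu$m, the critical neck radius is about $50$ nm. The lower bounds do not depend on starting from the steady density. Indeed, $\av\tau$ decreases with $r$ and equals $\bar\tau-\tau_0$ at $r=1$, so they hold, as non-strict inequalities, for any spherically symmetric initial law.

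The two terms in Result \ref{r:large} describe competing effects. Excursions into the tail of the layer let the ion pass over the rim without being absorbed, which gives the term $B$. They also speed up its angular motion, which gives the term $-2\pi\bar T$. The gain just above $\delta_*$ is small, and our proof detects it only at very large charge. At moderate charge the first term of \eqref{uniform} matters. For $10^4$ monovalent ions in water and $R=1\,\mu$m, we have $\lambda/4\pi\approx7$. With $\delta=0.05$, this gives $\pi\ell/\delta\approx9$, which is larger than $2\log(1/\delta)\approx6$.

Two questions remain open. The first is whether $14$ can be lowered to $\bar T(\delta_*)$ in Result \ref{r:shape}, which would make the cap the extremal shape. The second concerns caps that cover most of the sphere. There $B-2\pi\bar T$ is positive again, and we have not decided whether surface diffusion is optimal.

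\section{Appendix}
We prove here the inequality $H\le6.3\,\psi$, the inequality \eqref{force}, and the estimates \eqref{ell}--\eqref{Z2}.

\subsection{Comparison of $H$ and $\psi$ for $m\le64$}\label{a:poly}
Let $\mathcal Lf=\frac{d^2}{dm^2}\big[m(f+2mf')\big]=6f'+9mf''+2m^2f'''$. By \eqref{chi}, $m(\psi+2m\psi')=m-\log(1+m)$, so $\mathcal L\psi=(1+m)^{-2}$. From \eqref{H},
\[
\mathcal LH=\frac{36(2-m)}{(m+2)^4}+\frac{8m^2+84m+588}{(2m+7)^3}.
\]
Thus $(1+m)^2\mathcal LH=\mathcal N/\mathcal D$, where $\mathcal D=(m+2)^4(2m+7)^3$. The coefficients of $m^j$ are
\[
\begin{array}{c|ccccccccc}
j&0&1&2&3&4&5&6&7&8\\\hline
\mathcal N&34104&97188&104456&58292&22612&7004&1468&164&8\\
\mathcal D&5488&15680&18984&12616&4967&1158&148&8&0
\end{array}
\]
The coefficients of $6.3\,\mathcal D-\mathcal N$ are positive for $j\le5$ and negative for $j\ge6$. Let $f=6.3\,\psi-H$. By Descartes' rule, $\mathcal Lf$ is positive near $0$ and changes sign only once on $(0,\infty)$.

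If a function is positive near $0$ and changes sign at most once, the same is true of its primitive that vanishes at $0$. Since $f$ is smooth at $0$ and $f(0)=0$, we can apply this twice to reach $m(f+2mf')$. We apply it once more to reach $\sqrt m\,f$, whose derivative is $(f+2mf')/(2\sqrt m)$. Finally,
\[
6.3\,\psi(64)=4.432\ldots>4.413\ldots=H(64),
\]
so $f\ge0$ on $(0,64]$.

\subsection{Proof of inequality \eqref{force}}\label{a:triangle}
We symmetrize over three points, a device used by Melnikov \cite{Me} for the Cauchy kernel and by Fournier and Tardy \cite{FT} for the Keller-Segel equation. Denote the left side of \eqref{force} by $\mathcal A$, and regard $\mu$ as a probability measure. Up to a constant, $G(\x)=\int\log|\x-\y|^2d\mu(\y)$. On the sphere $\x\cdot(\x-\y)=\frac12|\x-\y|^2$, so
\[
\nabla G(\x)+\x=2\int\frac{\x-\y}{|\x-\y|^2}\,d\mu(\y),
\]
and this vector has length $\sqrt{1+|\nabla G|^2}$. We fix $\x_3$ and integrate against the unit vector field $V(\x)=(\x-\x_3)/|\x-\x_3|$:
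\[
\mathcal A\ge\iint\frac{(\x_1-\x_2)\cdot(V(\x_1)-V(\x_2))}{|\x_1-\x_2|^2}\,d\mu(\x_1)\,d\mu(\x_2).
\]
In the triangle $\x_1\x_2\x_3$, let $\alpha_i$ be the angle at $\x_i$ and $d_i$ the length of the opposite side. The integrand equals $(d_1+d_2)(1-\cos\alpha_3)/d_3^2$, which is at least $(1-\cos\alpha_3)/d_3$. Write $d_1=t_2+t_3$, $d_2=t_3+t_1$ and $d_3=t_1+t_2$, with $t_i\ge0$. The law of cosines gives
\[
\sum_{i=1}^3\frac{1-\cos\alpha_i}{d_i}=\frac{2(t_1t_2+t_2t_3+t_3t_1)}{d_1d_2d_3}\ge\frac2{t_1+t_2+t_3}\ge\frac2{d_1+d_2}.
\]
We integrate over $\x_3$ and symmetrize. With $\Phi(t)=\iint e^{-t|\x-\y|}d\mu\,d\mu$, Jensen's inequality gives
\[
\frac32\,\mathcal A\ge\iiint\frac{d\mu\,d\mu\,d\mu}{d_1+d_2}
=\int_0^\infty\!\!\int\Big(\int e^{-t|\x-\y|}d\mu(\x)\Big)^2d\mu(\y)\,dt\ge\int_0^\infty\Phi^2dt=:I .
\]

Let $\gamma_E$ be Euler's constant. We use $\Phi\le1$ for $t<t_0$ and the Cauchy-Schwarz inequality for $t>t_0$ to get
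\[
\iint\log\frac1{|\x-\y|}\,d\mu\,d\mu=\int_0^\infty\frac{\Phi(t)-e^{-t}}t\,dt\le\gamma_E+\log t_0+\sqrt{I/t_0}.
\]
We take $t_0=I/4$. Since $\av{|\nabla G|^2}=\sum_{n\ge1}\|\mu_n\|^2/L_n$ and $\gamma_E+\frac32<\log8$, formula \eqref{kernels} yields
\[
\frac12\av{|\nabla G|^2}\le\gamma_E+\frac32+\log\frac I2\le\log(4I)\le\log(6\mathcal A).
\]

\subsection{Phase-space analysis of the boundary layer}\label{a:phase}
\subsubsection*{The width of the layer}
Let $t=\log r\le0$, and let a dot denote $d/dt$. We set
\[
\sigma(t)=-ru_\lambda'(r),\qquad\ell(t)=\frac{M(r)}{r^3\rho(r)},\qquad\gamma(t)=\frac1\ell-\frac\sigma2 .
\]
Thus $\sigma(0)=\lambda/4\pi$, and $\ell(0)$ is the width used in section \ref{s:PNP}. Equation \eqref{PB} gives $r\sigma=\sigma(0)M$. It follows that
\[
\dot\sigma=\frac\sigma\ell-\sigma,\qquad\dot\ell=1-(3+\sigma)\ell,\qquad
\dot\gamma=\frac{3-\gamma}\ell+\frac\sigma2=\frac{4-\gamma}\ell-\gamma .
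\]
As $t\to-\infty$ we have $\sigma\to0$, $\ell\to1/3$ and $\gamma\to3$. Also $\dot\gamma>0$ when $\gamma<3$, and $\dot\gamma<0$ when $\gamma=4$. Therefore
\begin{equation}\label{gam}
3\le\gamma\le4,\qquad\ell\le\frac13,\qquad\sigma\ell\le2,\qquad\dot\ell=-1+(2\gamma-3)\ell .
\end{equation}
This proves the first part of \eqref{ell}. The second part follows from
\[
\tau_0=\int_0^1Mr\ell\,dr\le\min\left\{\frac16,\frac2{3\sigma(0)}\right\}\le\frac1{4+\sigma(0)/2}\le\ell(0).
\]

The same equations hold for the solution of $U''+2U'/r=-e^{-U}$ with $U(0)=U'(0)=0$. As $\dot\sigma\ge2\sigma$, the function $-rU'$ increases strictly from $0$ to $\infty$ on the maximal interval of existence. Hence $u_\lambda(r)=U(r_\lambda r)$, where $r_\lambda$ is defined by $-r_\lambda U'(r_\lambda)=\lambda/4\pi$. This shows that $u_\lambda$ depends continuously on $\lambda\ge0$.

\subsubsection*{The radial modes}
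The minimizer in \eqref{Lambda} for $L=L_n$ solves $(r^2\rho h')'=L_n\rho h$ and behaves like a multiple of $r^n$ at the origin. Its logarithmic derivative $p=rh'/h>0$ satisfies $\dot p=L_n-p^2-(1+\sigma)p$. The function $Z(t)=L_n\ell/p$ then satisfies
\[
\ell\dot Z=Z(1-2\ell-Z)+L_n\ell^2,\qquad Z(0)=Z_n .
\]
Applying \eqref{crude} to the ball of radius $e^t$, rescaled to unit radius, we see that $Z(t)\ge2/3$. By \eqref{gam}, the difference $\xi=1+n\ell-Z$ solves
\begin{equation}\label{xi}
\ell\dot\xi=2\ell+2(\gamma-1)n\ell^2-\big(Z+(n+2)\ell\big)\xi,\qquad\xi(-\infty)=\frac23 .
\end{equation}
At a point where $\xi=0$ we would have $\dot\xi>0$. At a point where $\xi=7\sqrt\ell$ we would have, using $\dot\ell\ge-1$,
\[
\ell\,\frac d{dt}\big(\xi-7\sqrt\ell\big)\le\sqrt\ell\left[2\sqrt\ell-\frac76+n\ell\big(6\sqrt\ell-7\big)\right]<0 .
\]
Hence $0<\xi<7\sqrt\ell$ for all $t$, which completes the proof of \eqref{ell}.

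We now set $v=\xi/\ell$, $w=v-(\gamma-1)$ and $b=2\gamma-1-v$. Then $b=O(\ell^{-1/2})$, and \eqref{xi} becomes
\begin{align}
\dot v+(2n+b)v&=\frac2\ell+2(\gamma-1)n,\label{v}\\
\dot w+(2n+b)w&=\frac2\ell-(\gamma-1)b-\dot\gamma=O\left(\frac1\ell\right).\label{w}
\end{align}
The expansions \eqref{Z1} and \eqref{Z2} state that
\begin{equation}\label{goal}
v(0)=2K_n+O(1),\qquad w(0)=O(K_n).
\end{equation}
Note that $K_n\ge\log(1+3/n)$, so $1/n=O(K_n)$.

When $\ell\le1/10$ we have $-1\le\dot\ell\le-1/2$. The set where $\ell\ge1/10$ is therefore an interval $(-\infty,t_0]$. On it $v$, $w$ and $b$ are bounded, so $\dot w+2nw=O(1)$ and $w=O(1/n)$. If $t_0=0$, then $K_n$ is bounded and \eqref{goal} follows.

Suppose that $t_0<0$. For $t_0\le t\le0$, we deduce from \eqref{gam} that
\[
\int_t^0|b|\,dt'=O\big(\sqrt{\ell(t)}\big),\qquad\frac1{\ell(t)}=\frac1{\ell(0)+|t|}+O(1).
\]
The propagator of \eqref{v} and \eqref{w} from $t$ to $0$ is thus $e^{2nt}\big(1+O(\sqrt{\ell(t)})\big)$. Moreover $\int_{t_0}^0\ell^{-1/2}dt=O(1)$. Variation of constants gives
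\[
v(0)=2X+O(1),\qquad w(0)=O\left(X+\frac1n\right),\qquad\text{where}\quad
X=\int_0^{|t_0|}\frac{e^{-2ny}}{\ell(0)+y}\,dy .
\]
The same integral over $(0,\infty)$ is at most $1/(2n\ell(0))$, and it equals $\log\frac1{n\ell(0)}+O(1)$ when $n\ell(0)\le1$. It is therefore both $O(K_n)$ and $K_n+O(1)$. Its part beyond $|t_0|$ is $O(1)$, because $\ell(0)+|t_0|\ge1/10$. Hence $X=O(K_n)$ and $X=K_n+O(1)$, which proves \eqref{goal}.

\end{document}
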